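# A sharp accuracy barrier for local least-squares inversion of an exponential pulse – application to DNA replication analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DNA-Inverse method of Lage, Pustelnik, Arbona, Audit and Gribonval recovers a piecewise affine replication profile by inverting each sample of a nonlinear signal and solving a weighted least-squares problem. We determine how far this strategy can be improved for an exponential pulse and $n$ samples in Gaussian noise of fixed level. We allow arbitrary weights and inverses computed on sliding windows of radius $m$, and any regularizer invariant under time shifts. Suppose that the profile is known to lie in a chase period of length $T$ with decay time $\beta$, and that its pieces have length proportional to $n$. For $m=o(\log n)$, the best worst-case uniform error, at a small fixed failure probability, is
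$$\tanh(T/4\beta)^{(1+o(1))\log n/\log(\log n/m)}.$$
This decays more slowly than every power of $n$, whereas a radius of order $\log n$ gives the rate $n^{-1/2}$. We also give a non-quadratic loss, convex on each branch of the pulse, that attains $n^{-1/2}$ with unknown branches when slopes are bounded below. Finally, we show that a smooth, nondegenerate, branchwise convex loss must grow exponentially if it is calibrated for a range of noise levels.

## 1 Introduction

**Context.** Pulse-chase experiments record the replication of a single DNA molecule through the incorporation of a labelled nucleotide [2, 3]. The read is a noisy version of $\Psi(\tau)=(\psi(\tau_1),\dots,\psi(\tau_n))$. Here $\tau$ is a piecewise affine timing profile, and the concentration $\psi$ rises during the pulse and decays during the chase.

Lage et al. [1] start from the nonconvex problem of minimizing $\|z-\Psi(\tau)\|_2^2$, which they call (P1). They attach a branch $d_i\in\{0,1\}$ to each sample and linearize $\psi$ at the corresponding preimage of $z_i$. For fixed $d$, the resulting problem (P2′) has a weighted quadratic data term, and its $\ell_1$ relaxation is a generalized lasso. Their algorithm, DNA-Inverse, owes its speed to this step. We ask what the step costs in accuracy, and whether better weights, debiased inverses or another regularizer can remove the cost.

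**State-of-the-art.** Without noise, the linearized and original problems have the same solution among profiles with well-separated breakpoints [1, Proposition 2]. With noise, the support given in [1] is numerical, and we know of no earlier error bound for the linearization. Stability results for other non-injective observations, such as [8], concern the measurement operator rather than a reconstruction strategy.

The closest results come from functional estimation. Only entire functions of a Gaussian mean have unbiased estimators (see Stefanski [4]), which excludes the logarithm that inverts an exponential. Lepski, Nemirovski and Spokoiny [5] and Cai and Low [6] approximate a nonsmooth function by a polynomial and estimate that polynomial without bias. The degree $\log n/\log\log n$ appears in [6], and our matching estimator uses their device. Polyanskiy and Wu [7] characterize the best bias–variance trade-off of averages $n^{-1}\sum_i g(z_i)$, which correspond here to unit weights and one-sample windows.

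These results do not cover DNA-Inverse, whose weights depend on the data. A weighted fit is governed by a *ratio* of two random sums. For general weights the summands overlap and need not have any moments, so there is no bias–variance decomposition to start from.

**Contribution and outline.** We work with an exponential pulse and Gaussian noise, as $n\to\infty$. The main result, Theorem 1, gives the sharp exponent of the best accuracy achievable by weighted least squares when weights and inverses are computed on windows of radius $o(\log n)$. For any fixed window, including the five-point filter of [1], the error is at least $n^{-O(1/\log\log n)}$. This holds even for affine profiles with known branches, and the weights and inverses need only be measurable. Windows of order $\log n$ are necessary for any polynomial rate and sufficient for the rate $n^{-1/2}$.

We then show that the obstacle is the quadratic form of the loss. A hyperbolic cosine loss keeps the branchwise convexity sought in [1] and attains the rate $n^{-1/2}$ for profiles with slopes bounded below. For smooth, nondegenerate losses calibrated over a range of noise levels, exponential growth is forced by the concave–convex shape that gives identifiability in [1].

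Section 2 defines the model and the estimators. Section 3 proves the lower bound, and Section 4 matches it. Section 5 treats convex losses.

## 2 Model and local least-squares estimators

**Model.** We make two assumptions throughout.

> **B.1.** The pulse vanishes for $t\le0$ and is given by
> $$\psi_0(t)=M(1-e^{-t/\alpha})\ \text{ on }[0,\tau_0],\qquad \psi_1(t)=a+be^{-(t-\tau_0)/\beta}\ \text{ on }[\tau_0,\infty),$$
> where $M,\alpha,\beta,b,\tau_0>0$, $a\ge0$ and $a+b=\psi_0(\tau_0)$.

> **B.2.** The read is $z=\Psi(\tau)+\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\sigma>0$ is fixed.

Assumption B.1 describes first-order kinetics with residual level $a$. It satisfies the concavity–convexity hypothesis A.2 of [1]. Under B.2, problem (P1) is maximum likelihood estimation.

**Profiles.** Fix $\Delta\in(0,1/2]$ and $T,V>0$. Let $\mathcal S$ be the set of vectors that are affine between consecutive members of some sequence $1=i_0<\dots<i_{p+1}=n$ with gaps at least $\Delta n$. The chase profiles are
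$$\mathcal T=\{\tau\in\mathcal S:\ \tau_0<\tau_i\le\tau_0+T,\ \ 0<|\tau_{i+1}-\tau_i|\le V/n\ \text{ for all } i\}.$$
For large $n$ they lie in the class on which $\Psi$ is injective by [1, Proposition 1]. Their branch vector is $d=\mathbf 1$.

**Definition 1** ($m$-local estimator). Let $w_i(z)$ and $y_i(z)$ be real measurable functions that depend only on the $z_j$ with $|j-i|<m$. Let $\Omega_z:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be not identically infinite, with $\Omega_z(\tau+c\mathbf 1)=\Omega_z(\tau)$ for all $c\in\mathbb R$. An *$m$-local estimator* either abstains or returns
$$\hat\tau\in\arg\min_\tau\ \frac12\sum_{i=1}^n w_i^2(\tau_i-y_i)^2+\Omega_z(\tau).\tag{1}$$
It must abstain when all weights vanish. Its *error* is $\|\hat\tau-\tau\|_\infty$, or $\infty$ if it abstains.

The functions $w_i,y_i$ may be tuned to $i,n,\sigma$ and $\psi$. The regularizer may depend on the whole read.

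**The case of DNA-Inverse.** For $d=\mathbf 1$, the method of [1] takes $y_i=\psi_1^{-1}(z_i)$ and $w_i=\psi_1'(\psi_1^{-1}(\tilde z_i))$, where $\tilde z$ is $z$ or its five-point average. Samples without a preimage get weight zero. The regularizer is an $\ell_1$ penalty or an $\ell_0$ constraint on second differences. If selecting a wrong branch vector is counted as abstention, then both (P2′) and Algorithm 1 of [1] are $3$-local on $\mathcal T$.

**Definition 2** (Best accuracy). $\mathcal E_\delta(n,m)$ is the infimum of all $\varepsilon$ for which some $m$-local estimator has error at most $\varepsilon$ with probability at least $1-\delta$, for every $\tau\in\mathcal T$.

We use the notation
$$r=e^{-T/\beta},\quad I=[r,1],\quad \rho=\frac{1+\sqrt r}{1-\sqrt r}=\coth\frac{T}{4\beta},\quad k_n=\frac{\log n}{\log(\log n/m)},\quad h=\sqrt{m\log n}.$$
If $m=o(\log n)$, then $h\to\infty$, $m=o(h)$, $h=o(k_n)$ and $k_n=o(\log n)$.

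The letter $K$ denotes absolute constants. The letters $c,C$ denote positive constants that may depend on fixed parameters, but not on $n$, $m$, the profile or the estimator. All statements are for $n$ large.

## 3 The lower bound

In this section $m=o(\log n)$. We show that an accurate estimator yields an approximation of the logarithm by a ratio of entire functions of controlled growth. We then bound the quality of any such approximation.

The failure probability $\delta$ is an absolute constant, small enough to satisfy finitely many conditions $K\delta<1$ met below. The constants $K$ do not depend on $\delta$. We call this value $\delta_0$.

### 3.1 Reduction to a ratio of chain sums

Fix any vector $\tau^\circ$ with entries at least $\tau_0$, and consider its time shifts
$$\tau^\circ+s(u)\mathbf 1,\qquad s(u)=-\beta\log u\in[0,T],\quad u\in I.$$
By B.1, the read has law $P_u=N(a\mathbf 1+up,\sigma^2I_n)$, where $p_i=be^{-(\tau_i^\circ-\tau_0)/\beta}\in(0,b]$. This formula defines $P_u$ for every real $u$.

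Suppose that an $m$-local estimator has error at most $\varepsilon$ with probability at least $1-\delta$ on each of these profiles. Set
$$A=\sum_iw_i^2,\qquad B=\sum_iw_i^2(y_i-\tau_i^\circ).$$
Optimality of (1) in the direction $\mathbf 1$ gives $\sum_i w_i^2(y_i-\hat\tau_i)=0$. Hence $B-s(u)A=\sum_iw_i^2(\hat\tau_i-\tau_i)$, and
$$P_u(\mathcal G_u)\ge1-\delta\ \text{ for all }u\in I,\qquad \mathcal G_u=\{A>0,\ |B-s(u)A|\le\varepsilon A\}.\tag{2}$$
In Lemmas 2–4 we assume (2) with $0<\varepsilon\le e^{-h}$.

Cut $z$ into consecutive blocks $Z_1,Z_2,\dots$ of length $2m$, the last possibly shorter. Blocks with an index out of range are empty. A *chain sum* is a function $F=\sum_jF_j(Z_j,Z_{j+1})$, with at most $n$ terms. Each window meets at most two adjacent blocks, so $A$ and $B$ are chain sums, with $A_j\ge0$.

**Lemma 1** (Local change of measure). *Fix $x_1>0$. Let $Q,Q'$ be Gaussian laws on at most $12m$ coordinates, with covariance $\sigma^2$ times the identity. Suppose that their means differ by at most $bx$ in each coordinate, where $x\le x_1$. Then for every measurable $0\le g\le1$,*
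$$\mathbb E_{Q'}g\le e^{Cxh}\,\mathbb E_Qg+n^{-3}.$$

*Proof.* Under $Q'$, the variable $\log(dQ'/dQ)$ has law $N(\theta^2/2,\theta^2)$ with $\theta^2\le12mb^2x^2/\sigma^2$. Outside an event of probability at most $n^{-3}$, it is at most $\theta^2/2+\theta\sqrt{6\log n}\le Cxh$. ∎

Put $\omega=c/h$, with $c$ so small that the factor in Lemma 1 is at most $2$ when $x\le\omega$. Every $u\in I$ has a *partner* $u'\in I$ with $|u-u'|=\omega$, and then
$$|s(u)-s(u')|\ge\beta\omega\ge4\varepsilon.\tag{3}$$

### 3.2 From random sums to entire functions

We first rule out exceptionally large weights. A dominant weight would force a few samples to determine the time shift, although they cannot distinguish $u$ from its partner.

**Lemma 2** (No dominant weight). *After multiplying $A$ and $B$ by a common positive constant, we have for every $u\in I$*
$$P_u(A>\tfrac13)\le\tfrac1{10},\qquad\sum_j\mathbb E_u\min(A_j,1)\le4,\qquad P_u(A>1/\delta)\le K\delta.$$
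*Moreover, $P_{u_*}(A>\frac16)>\frac1{10}$ for some $u_*\in I$.*

*Proof.* Consider the infimum of the $x>0$ with $\sup_{u\in I}P_u(A>x)\le1/10$. It is finite, because the densities of the $P_u$, $u\in I$, have a common integrable majorant. It is positive by (2). Rescale it to $1/3$. This preserves (2) and gives the first and last assertions.

Let $\tilde A=\sum_j\min(A_j,1)$ have mean $\mu$ under $P_u$. Non-adjacent terms are independent, so its variance is at most $3\mu$. Since $P_u(\tilde A\le1/3)\ge9/10$, Chebyshev's inequality gives $\mu\le1/3$ or $(\mu-1/3)^2\le10\mu/3$. Hence $\mu\le4$.

Let $E_j=\{A_j>1\}$, $N=\sum_j1_{E_j}$ and $q=\sup_{u\in I}\mathbb E_uN\le4$. The same variance bound gives $\mathbb E_uN^2\le q^2+3q\le7q$.

Obtain $z^{(j)}$ from $z$ by replacing $Z_j,Z_{j+1}$ with independent copies. Write $\partial_jF=F(z)-F(z^{(j)})$ and
$$E_j(u)=E_j\cap\{|\partial_jB-s(u)\partial_jA|\ge2\varepsilon|\partial_jA|\}.$$
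This event depends on six blocks, counting the copies. If $u'$ is a partner of $u$, then (3) and the triangle inequality give $E_j=E_j(u)\cup E_j(u')$.

Suppose that $z\in E_j\cap\mathcal G_u$, $z^{(j)}\in\mathcal G_u$ and $A(z^{(j)})\le1/3$. Then $\partial_jA>2/3\ge2A(z^{(j)})$, so
$$|\partial_jB-s(u)\partial_jA|\le\varepsilon\big(\partial_jA+2A(z^{(j)})\big)<2\varepsilon\,\partial_jA,$$
and $E_j(u)$ fails. The vector $z^{(j)}$ has law $P_u$ and is independent of $E_j$. Therefore
$$\sum_jP_u(E_j(u))\le\mathbb E_u[N1_{\mathcal G_u^c}]+q\big(\delta+\tfrac1{10}\big)\le\sqrt{7q\delta}+q/9.$$
Apply this bound at $u$ and at $u'$, and transfer the second bound to $P_u$ by Lemma 1. Taking the supremum over $u$ yields
$$q\le3\sqrt{7q\delta}+q/3+n^{-2},$$
so $q\le K\delta$. Finally, $P_u(A>1/\delta)\le q+P_u(\tilde A>1/\delta)\le q+4\delta$. ∎

For a chain sum $F$, let $\nabla_jF$ be $F(z)$ minus its value when $Z_j$ alone is replaced by an independent copy. The next lemma applies to these increments the classical argument for the converse of the three-series theorem. It uses two standard inequalities:

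- Lévy's inequality: $P(\max_j|X_j|>\theta)\le2P(|\sum_jX_j|>\theta)$ for independent symmetric $X_j$ [10, Proposition 2.3].
- The Paley–Zygmund inequality: $P(Y^2>\frac12\mathbb EY^2)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)$.

**Lemma 3** (Small increments). *There is $\eta=Ch\varepsilon$ such that, for $F\in\{A,B\}$ and every $u\in I$,*
$$\sum_jP_u(|\nabla_jF|>\eta)\le K\delta,\qquad\sum_j\mathbb E_u\min\big(|\nabla_jF|^2/\eta^2,1\big)\le K.\tag{4}$$

*Proof.* First take $F=B-s(u)A$ and $\theta=2\varepsilon/\delta$. By (2) and Lemma 2, $P_u(|F|>\theta/2)\le K\delta$.

Let $j$ run over one residue class modulo $3$. The variables $X_j=\nabla_jF$ are symmetric. They depend on disjoint sets of blocks, so they are independent. Their sum is $F(z)-F(z'')$, where $z''$ has all blocks of the class resampled. Thus $P_u(|\sum_jX_j|>\theta)\le K\delta$. Lévy's inequality and independence give
$$\sum_jP_u(|X_j|>\theta)\le-\log P_u\big(\max_j|X_j|\le\theta\big)\le K\delta.$$
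Let $Y=\sum_jX_j1_{\{|X_j|\le\theta\}}$ and $W=\mathbb E_uY^2$. Then $P_u(|Y|>\theta)\le K\delta$ and $\mathbb E_uY^4\le3W^2+\theta^2W$. If $W>2\theta^2$, the Paley–Zygmund inequality gives $P_u(|Y|>\theta)\ge1/16$, a contradiction. So $W\le2\theta^2$. Summing over the three classes proves (4) for this $F$, with $\theta$ in place of $\eta$.

Let $u'$ be a partner of $u$ and $F'=B-s(u')A$. The same bounds hold for $F'$ under $P_{u'}$, and hence under $P_u$ by Lemma 1. Now $A=(F-F')/(s(u')-s(u))$ and $B=F+s(u)A$. By (3), both $|\nabla_jA|$ and $|\nabla_jB|$ are at most $Ch\max(|\nabla_jF|,|\nabla_jF'|)$. The lemma follows. ∎

The expectations of $A$ and $B$ may not exist. We instead construct entire functions that follow their typical values.

**Lemma 4** (Entire substitutes for the means). *There are entire functions $\hat A,\hat B$, real on $\mathbb R$, such that:*

*(a) $|\hat B(u)+\beta\hat A(u)\log u|\le Ch^2\varepsilon$ on $I$, and $\hat A(u_*)\ge1/7$;*

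*(b) $|\hat B(\zeta)|\le C\sqrt n\,e^{Cm|\zeta-1|^2}$ on $\mathbb C$;*

*(c) for each fixed $R\ge1$, $|\hat A(\zeta)|\le e^{C_Rh}$ when $|\zeta|\le R$.*

*Proof.* Let $F\in\{A,B\}$. For independent $z\sim P_u$ and $z'\sim P_{u'}$, write $F(z)-F(z')=\sum_jD_j$, where
$$D_j=F(Z_1,\dots,Z_j,Z'_{j+1},\dots)-F(Z_1,\dots,Z_{j-1},Z'_j,\dots).$$
The variable $D_j$ depends only on $(Z_{j-1},Z_j,Z'_j,Z'_{j+1})$, so non-adjacent terms are independent. When $u'=u$, it has the law of $\nabla_jF$. Define
$$\tilde D_j=D_j1_{\{|D_j|\le\eta\}},\qquad\Phi_F(u,u')=\sum_j\mathbb E\tilde D_j.$$

Suppose that $u,u'\in I$ and $|u-u'|\le\omega$. Lemmas 1 and 3 give $\sum_jP(D_j\ne\tilde D_j)\le K\delta$ and $\sum_j\mathbb E\tilde D_j^2\le K\eta^2$. With $\eta'=\eta/\sqrt\delta$, Chebyshev's inequality yields
$$P\big(|F(z)-F(z')-\Phi_F(u,u')|>\eta'\big)\le K\delta.\tag{5}$$
Taking $u'=u$ and fixing a suitable value of $z'$, we find a number $c_F(u)$ with
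$$P_u(|F-c_F(u)|>\eta')\le K\delta.\tag{6}$$
Together, (5) and (6) imply
$$|c_F(u)-c_F(u')-\Phi_F(u,u')|\le3\eta'\qquad(u,u'\in I,\ |u-u'|\le\omega).\tag{7}$$

Each $\mathbb E\tilde D_j$ is the integral of a fixed bounded function against a Gaussian density on at most $8m$ coordinates, with mean affine in $(u,u')$. Hence $\Phi_F$ extends to an entire function on $\mathbb C^2$. Put $N=\lceil1/\omega\rceil$, $\zeta_l=1+l(\zeta-1)/N$ and
$$\hat F(\zeta)=c_F(1)+\sum_{l=1}^N\Phi_F(\zeta_l,\zeta_{l-1}).$$
By (7), $|\hat F-c_F|\le3N\eta'\le Ch^2\varepsilon=o(1)$ on $I$.

*(a)* With positive $P_u$-probability, $\mathcal G_u$ holds, $A\le1/3$, and $A,B$ are within $\eta'$ of $c_A(u),c_B(u)$. Hence $c_A,c_B$ are bounded by $C$, and $|c_B(u)-s(u)c_A(u)|\le Ch\varepsilon$. The last assertion of Lemma 2 and (6) give $c_A(u_*)\ge1/6-\eta'$. This proves (a).

*(b)* Let $\varphi_\nu$ be the $N(\nu,\sigma^2)$ density, continued to complex $\nu$. For real $\nu_0$,
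$$\int\frac{|\varphi_\nu|^2}{\varphi_{\nu_0}}=e^{|\nu-\nu_0|^2/\sigma^2},\qquad|\varphi_\nu|=e^{(\operatorname{Im}\nu)^2/(2\sigma^2)}\varphi_{\operatorname{Re}\nu}.\tag{8}$$
Apply Cauchy–Schwarz to each integral, with reference parameters $u=u'=1$, and then to the sum over $j$. The first identity and (4) give
$$|\Phi_B(\zeta,\zeta')|\le K\eta\sqrt n\,e^{Cm(|\zeta-1|^2+|\zeta'-1|^2)}.$$
Since $N\eta\le1$, (b) follows.

*(c)* For $F=A$, the increment $D_j$ is a signed sum of two values of $A_{j-1}$ and two values of $A_j$. These values are nonnegative and $\eta\le1$. So $|\tilde D_j|$ is at most the sum of the four values, each capped at $1$. Lemma 1 and the second bound of Lemma 2 give $\sum_j\mathbb E|\tilde D_j|\le e^{C_Rh}$ for all real $u,u'\in[-R,R]$. By the second identity in (8), passing to complex arguments of modulus at most $R$ costs a factor $e^{C_Rm}\le e^{C_Rh}$. Summing over $l$ proves (c). ∎

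### 3.3 The logarithmic singularity

Lemma 4 will show that $\hat B$ grows like a polynomial of degree $k_n$. The denominator $\hat A$ grows much more slowly, and so cannot hide the singularity of the logarithm at $0$.

**Proposition 1** (Barrier for time shifts). *Let $m=o(\log n)$. For each $n$, let $\tau^\circ\in\mathbb R^n$ have entries at least $\tau_0$. Suppose that an $m$-local estimator has error at most $\varepsilon$ with probability at least $1-\delta_0$ at every profile $\tau^\circ+s\mathbf 1$, $0\le s\le T$. Then*
$$\varepsilon\ge\rho^{-(1+o(1))k_n}.$$

*Proof.* Since $h=o(k_n)$, we may assume $0<\varepsilon\le e^{-h}$ and use Lemma 4. Let
$$U(\lambda)=\frac{1+r}2+\frac{1-r}4(\lambda+\lambda^{-1}),\qquad\Gamma_k(f)=\frac1{2\pi}\int_0^{2\pi}f(U(e^{i\theta}))e^{-ik\theta}\,d\theta.$$
The map $U$ sends the unit circle onto $I$, and $\Gamma_k(f)$ is a Chebyshev coefficient of $f$ on $I$. We have $|U(\lambda)|\le R$ for $1\le|\lambda|\le R$. If $f$ is holomorphic near the disc $|\zeta|\le R$, moving the contour therefore gives
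$$|\Gamma_k(f)|\le R^{-k}\max_{|\lambda|=R}|f(U(\lambda))|.\tag{9}$$

*Growth of the numerator.* Let $\mathcal B(R)=\max_{|\lambda|=R}|\hat B(U(\lambda))|$. By Lemma 4(a) and (c), $\log\mathcal B(1)\le Ch$. Put $X=\log n/m\to\infty$ and $R_n=\sqrt X/\log X$. By Lemma 4(b),
$$\log\mathcal B(R_n)\le(\tfrac12+o(1))\log n,\qquad\text{while}\quad\log R_n=(\tfrac12-o(1))\log X.$$
Hadamard's three-circles theorem says that $\log\mathcal B$ is convex in $\log R$. Thus, for fixed $R\ge1$,
$$\mathcal B(R)\le R^{k_n}e^{o(k_n)}.$$

Fix $\gamma\in(0,1/2)$, and take $R=\rho^{3/\gamma}$ and $k=\lceil(1+\gamma)k_n\rceil$. By (9) and Lemma 4(c), $|\Gamma_k(\hat A\hat B)|\le\rho^{-3k_n}e^{o(k_n)}$. Multiply the inequality of Lemma 4(a) by $|\hat A|$, and set $H=\hat A^2$. We obtain
$$|\Gamma_k(H\log)|\le e^{o(k_n)}(\varepsilon+\rho^{-3k_n}).\tag{10}$$

*Contribution of the cut.* For $u\in I$,
$$-H(u)\log u=\int_0^{2R}\frac{H(-x)}{u+x}\,dx+Q(u),$$
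where
$$Q(\zeta)=\int_0^{2R}\frac{H(\zeta)-H(-x)}{\zeta+x}\,dx-H(\zeta)\log(\zeta+2R).$$
The function $Q$ is holomorphic for $|\zeta|<2R$. By Lemma 4(c) and Cauchy's estimate for $H'$, it is bounded by $e^{Ch}$ on $|\zeta|\le R$. So (9) bounds $|\Gamma_k(Q)|$ by the right side of (10).

The Fourier expansion of the Poisson kernel gives, for $x\ge0$,
$$\Gamma_k\Big(\frac1{\cdot+x}\Big)=\frac{(-1)^k\rho(x)^{-k}}{\sqrt{(1+x)(r+x)}},\qquad\rho(x)=\frac{\sqrt{1+x}+\sqrt{r+x}}{\sqrt{1+x}-\sqrt{r+x}}.$$
Since $\rho(0)=\rho$, we can choose $x_0\in(0,1)$ with $\rho(x)\le\rho^{1+\gamma}$ on $[0,x_0]$. As $H\ge0$ on the real axis, the integral over $x$ has no cancellation. Therefore
$$\rho^{-(1+\gamma)k}\int_0^{x_0}H(-x)\,dx\le e^{o(k_n)}(\varepsilon+\rho^{-3k_n}).\tag{11}$$

*The denominator is not small on the cut.* Apply the two-constants theorem [11, Section 4.3] in the disc $|\zeta|<2$ slit along $[-x_0,0]$. It provides $\nu=\nu(x_0,r)\in(0,1)$ such that every entire $f$ satisfies
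$$\max_I|f|\le\Big(\max_{[-x_0,0]}|f|\Big)^{\nu}\Big(\max_{|\zeta|\le2}|f|\Big)^{1-\nu}.$$
For $f=\hat A$, Lemma 4(a) and (c) give $\max_{[-x_0,0]}|\hat A|\ge e^{-Ch}$. Also $|\hat A'|\le e^{Ch}$ on this segment. Hence the integral in (11) is at least $e^{-Ch}$, for a larger $C$.

Since $(1+\gamma)^2<3$, inequality (11) now gives $\varepsilon\ge\rho^{-(1+\gamma)^2k_n}e^{-o(k_n)}$. This holds for every $\gamma\in(0,1/2)$, which proves the proposition. ∎

## 4 The optimal local estimator

### 4.1 A matching construction

The first lemma is a quantitative form of the merging argument in [1, Proposition 1]. Given two vectors of $\mathcal S$, merge their defining sequences of indices. This divides $[1,n]$ into at most $2/\Delta$ *cells*, on which both vectors are affine. A cell is *long* if its length is at least $\Delta n/2$.

**Lemma 5** (Differences of profiles). *Let $g$ be the difference of two vectors of $\mathcal S$. Then $\|g\|_\infty$ is attained on a long cell, and this cell contains at least $\Delta n/8$ indices with $|g_i|\ge\|g\|_\infty/2$. In particular, $\|g\|_2^2\ge\Delta n\|g\|_\infty^2/32$.*

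*Proof.* The first and last cells are long. Among three consecutive cell endpoints, two come from the same vector, so one of any two adjacent cells is long. Hence $\|g\|_\infty$ is attained at an endpoint of a long cell. Since $g$ is affine on that cell, $|g|\ge\|g\|_\infty/2$ on the quarter next to this endpoint. ∎

For $e\in\mathbb R^n$, write $e^*=\max_j|e_1+\dots+e_j|$. Summation by parts gives
$$|\langle e,g\rangle|\le e^*\big(\|g\|_\infty+\mathrm{TV}(g)\big),\qquad\mathrm{TV}(g)=\sum_i|g_{i+1}-g_i|.\tag{12}$$

**Proposition 2** (Polynomial inverses). *There is a constant $C_1$ with the following property. For all $k\ge1$ and $m\le n/2$, some $m$-local estimator with unit weights satisfies*
$$\sup_{\tau\in\mathcal T}\mathbb E\|\hat\tau-\tau\|_\infty\le C\Big(\rho^{-k}+\frac mn+\sqrt{\frac{mv}n}\Big),\qquad v=\sum_{l=1}^kl!\,(C_1/m)^l.$$

*Proof.* For $u=U(e^{i\theta})$ we have $u=\frac{(1-r)\rho}4|1+e^{i\theta}/\rho|^2$, so
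$$\log u=\log\frac{(1-r)\rho}4-2\sum_{l\ge1}\frac{(-1)^l}{l\rho^l}\cos l\theta.$$
Truncation gives a polynomial $P$ of degree $k$ with $|P(u)-(\tau_0-\beta\log u)|\le C\rho^{-k}$ on $I$. It is bounded, uniformly in $k$, inside the ellipse $\{U(\lambda):|\lambda|=\sqrt\rho\}$. Cauchy's estimate yields $|P^{(l)}|\le C^l\,l!$ on $I$ for $l\ge1$.

For each $i$, average $(z_j-a)/b$ over $m$ consecutive indices containing $i$. The average $\bar u_i$ has law $N(u_i,\varsigma^2)$, where
$$\varsigma^2=\frac{\sigma^2}{b^2m},\qquad u_i\in I,\qquad|\tau_0-\beta\log u_i-\tau_i|\le\frac{Vm}n.$$
Define the real polynomial $\tilde P(x)=\mathbb EP(x+\sqrt{-1}\,\varsigma\xi')$, with $\xi'\sim N(0,1)$, and take $y_i=\tilde P(\bar u_i)$. In terms of the monic Hermite polynomials $\mathrm{He}_l$, Taylor's formula reads
$$\tilde P(u+\varsigma x)=\sum_{l=0}^k\frac{P^{(l)}(u)\,\varsigma^l}{l!}\,\mathrm{He}_l(x).$$
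By orthogonality, $\mathbb Ey_i=P(u_i)$ and $\operatorname{Var}y_i=\sum_{l=1}^kP^{(l)}(u_i)^2\varsigma^{2l}/l!\le v$.

Let $e=y-\mathbb Ey$. Its entries in one residue class modulo $2m$ are independent. Doob's $L^2$ inequality in each class gives $\mathbb Ee^*\le C\sqrt{mnv}$.

Take $\Omega=0$ on $\mathcal S$ and $\Omega=\infty$ elsewhere. The set $\mathcal S$ is a finite union of subspaces containing $\mathbf 1$, so this choice is admissible and (1) has a solution. The difference $g=\hat\tau-\tau$ satisfies $\mathrm{TV}(g)\le C\|g\|_\infty$. By optimality and (12),
$$\|g\|_2^2\le2\langle y-\tau,g\rangle\le C\|g\|_\infty\,(n\rho^{-k}+m+e^*).$$
Lemma 5 completes the proof. ∎

**Theorem 1** (Best accuracy of local least squares). *Assume B.1 and B.2, and fix $\delta\in(0,\delta_0]$, where $\delta_0>0$ is the absolute constant of Section 3.*

*(i) If $m=o(\log n)$, then*
$$\mathcal E_\delta(n,m)=\Big(\tanh\frac T{4\beta}\Big)^{(1+o(1))\frac{\log n}{\log(\log n/m)}}.$$

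*(ii) There is a constant $C_2$ such that $\mathcal E_\delta(n,m)=O(n^{-1/2})$ whenever $m\ge C_2\log n$.*

*Proof.* (i) For small $\gamma>0$, let $\tau^\circ$ increase affinely from $\tau_0+\gamma$ to $\tau_0+2\gamma$. Its shifts by $s\in[0,T-2\gamma]$ belong to $\mathcal T$. Apply Proposition 1 with $T-2\gamma$ in place of $T$, and let $\gamma\to0$. This gives the lower bound.

For the upper bound, take $k=\lfloor(1-\gamma)k_n\rfloor$ in Proposition 2. Since $C_1k\le\log n$, we have $v\le k(\log n/m)^k\le kn^{1-\gamma}$. As $\rho^{-k}=n^{-o(1)}$, the expected error is $O(\rho^{-k})$. Apply Markov's inequality and let $\gamma\to0$.

(ii) Take $k=\lceil\log n/\log\rho\rceil$ and $m=\lceil2C_1k\rceil$. Successive terms of $v$ have ratio at most $1/2$, so $v\le2C_1/m$. Proposition 2 gives expected error $O(n^{-1/2})$. This estimator remains local for every larger $m$. ∎

### 4.2 Consequences for DNA replication analysis

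For fixed $m$, the exponent in Theorem 1 is $(1+o(1))\log n/\log\log n$. Hence there is an affine chase profile on which, with probability greater than $\delta_0$, DNA-Inverse selects a wrong branch vector, discards every sample, or has error at least
$$n^{-(\log\rho+o(1))/\log\log n}.$$
The same conclusion holds after any change of the local weights and inverses, of the fixed-width smoothing filter, of the regularization parameter or of the candidate set of branches. It also holds if (P2′) is solved exactly. Unit weights already attain the optimal exponent, so data-dependent weighting does not improve it.

The bound concerns replication times, and we make no claim about fork speeds alone. It is asymptotic and does not quantify the error on the reads analysed in [1]. Schemes that recompute weights or targets from a fit to the whole read are not local, and the bound does not apply to them.

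## 5 Convex formulations beyond least squares

The purpose of the branch variable in [1] is to make the data term convex once $d$ is fixed. We now keep this property and drop the quadratic form. At a level $\mu=\psi_d(t)$, the relevant curvatures $\chi_d=\psi_d''/(\psi_d')^2$ are
$$\chi_0(\mu)=-\frac1{M-\mu},\qquad\chi_1(\mu)=\frac1{\mu-a}.$$

### 5.1 A branchwise convex loss with the parametric rate

Let $\mathcal I_0=[0,\tau_0]$, $\mathcal I_1=[\tau_0,\tau_0+T]$ and $\kappa=\max(e^{\tau_0/\alpha}/M,\ e^{T/\beta}/b)$. Consider
$$\min\Big\{\sum_i\cosh\big(\kappa(z_i-\psi_{d_i}(\tau_i))\big):\ d\in\{0,1\}^n,\ \tau\in\mathcal S,\ \tau_i\in\mathcal I_{d_i}\Big\}.\tag{P3}$$

**Proposition 3** (Parametric rate with unknown branches). *Assume B.1 and B.2. For fixed $d$, the objective of (P3) is convex on $\prod_i\mathcal I_{d_i}$. Fix $V_0>0$. If the true profile $\tau\in\mathcal S\cap[0,\tau_0+T]^n$ satisfies $|\tau_{i+1}-\tau_i|\ge V_0/n$ for all $i$, then a solution of (P3) satisfies*
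$$\mathbb E\|\hat\tau-\tau\|_\infty\le Cn^{-1/2}.$$
*The same bound holds for (P1) restricted to $\mathcal S\cap[0,\tau_0+T]^n$.*

*Proof.* The second derivative of a summand is $\kappa(\psi_d')^2(\kappa\cosh-\chi_d\sinh)$. It is nonnegative because $|\chi_d|\le\kappa$ on $\mathcal I_d$.

Put $g=\hat\tau-\tau$ and $G=\Psi(\hat\tau)-\Psi(\tau)$. We claim that
$$\|G\|_2^2\ge cn\|g\|_\infty^2.\tag{13}$$
Let $\eta_0=V_0\Delta/64$, and work on the long cell given by Lemma 5.

Suppose first that $\|g\|_\infty\le\eta_0$. At most $\Delta n/32+1$ indices of the cell have $|\tau_i-\tau_0|\le\eta_0$. At all other indices, $\tau_i$ and $\hat\tau_i$ lie on the same branch, so $|G_i|\ge c|g_i|$. Lemma 5 gives (13).

Suppose next that $\|g\|_\infty\ge\eta_0$. Rescale the cell to $[0,1]$. The profiles become affine maps $f,\hat f$ into $[0,\tau_0+T]$, with $|f(1)-f(0)|\ge V_0\Delta/2$ and $\|f-\hat f\|_\infty\ge\eta_0$. Such pairs form a compact set.

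No pair in this set has $\psi\circ f=\psi\circ\hat f$, by the argument of [1, Lemma 2]. Indeed, on an interval where $f\ne\hat f$, the two maps would lie on opposite branches. The common composition would then be both concave and convex, whereas $\psi\circ f$ is strictly one or the other. By compactness, $\int_0^1(\psi\circ f-\psi\circ\hat f)^2\ge c$. The integrands are uniformly Lipschitz, so the Riemann sums converge uniformly. Thus $\|G\|_2^2\ge cn$, and (13) follows because $g$ is bounded.

Now split each cell where $\tau$ or $\hat\tau$ crosses $\tau_0$. On each part, $G$ is a constant plus two exponentials, so it has at most two monotone pieces. Hence $\mathrm{TV}(G)\le C\|G\|_\infty\le C\|g\|_\infty$.

Since $\cosh''\ge1$, optimality in (P3) gives $\frac\kappa2\|G\|_2^2\le\langle e,G\rangle$, where $e_i=\sinh(\kappa\sigma\xi_i)$. By (12) and (13), $\|g\|_\infty\le Ce^*/n$. The $e_i$ are independent and centred with finite variance, so $\mathbb Ee^*\le C\sqrt n$. For (P1), use $\frac12\|G\|_2^2\le\langle\sigma\xi,G\rangle$ instead. ∎

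For each fixed $\gamma$, Proposition 3 applies to the profiles used for the lower bound in Theorem 1. On these profiles, the restricted problem (P1) converges at rate $n^{-1/2}$, while no linearization with fixed windows has a polynomial worst-case rate.

### 5.2 Exponential growth is necessary

Let $Y\subset(a,a+b)$ be an open interval, and write $t_d=\psi_d^{-1}$. Consider losses $\ell_d(z,t)$ of class $C^2$ on $\mathbb R\times t_d(Y)$, with $|\ell_d|+|\partial_t\ell_d|\le Ce^{C|z|}$ locally uniformly in $t$.

**Definition 3** (Calibration). The pair $(\ell_0,\ell_1)$ is *calibrated* at noise level $\sigma$ if, for each $\mu\in Y$, the function $(d,t)\mapsto\mathbb E\,\ell_d(\mu+\sigma\xi_1,t)$ is minimal at both $(0,t_0(\mu))$ and $(1,t_1(\mu))$.

This is pointwise Fisher consistency, since either preimage may be the true time. It is the natural requirement when one loss both fits the profile and compares branches, as in (P2′) and (P3). For binary data and a single link, convexity of consistent losses was characterized by Reid and Williamson [9]. Here two links must be accommodated at once.

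**Proposition 4** (Forced growth). *Assume B.1. Suppose that $\ell_0,\ell_1$ are as above, convex in $t$, and calibrated for all $\sigma$ in some open interval. Let $\mu\in Y$ and $d\in\{0,1\}$. Then $z\mapsto\partial_t\ell_d(z,t_d(\mu))$ either vanishes identically or satisfies*
$$\liminf_{|z|\to\infty}e^{-\kappa_*(\mu)|z|}\,|\partial_t\ell_d(z,t_d(\mu))|>0,\qquad\kappa_*(\mu)=\frac12\Big(\frac1{M-\mu}+\frac1{\mu-a}\Big).$$

*Proof.* A continuous function of at most exponential growth is odd if its mean under $N(0,\sigma^2)$ vanishes for an interval of values of $\sigma$. This follows from uniqueness of the Laplace transform, applied to its even part in the variable $x^2$.

Put $\Lambda_d(z,\mu)=\ell_d(z,t_d(\mu))$ and $D=\Lambda_0-\Lambda_1$. By calibration, $D(\mu+x,\mu)$ and $\partial_2\Lambda_d(\mu+x,\mu)$ are odd in $x$. Differentiating the first function in $\mu$ and subtracting $\partial_2D(\mu+x,\mu)$ shows that $\partial_1D(\mu+x,\mu)$ is odd. It is also even, being the $x$-derivative of an odd function. So it vanishes, and $D=0$. Write $\Lambda$ for the common function $\Lambda_0=\Lambda_1$.

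Let $S(x,\mu)=-\partial_2\Lambda(\mu+x,\mu)$, which is odd in $x$. Convexity of $t\mapsto\Lambda(z,\psi_d(t))$ reads
$$\partial_xS-\partial_\mu S-\chi_dS\ge0.$$
Add this inequality for $d=1$ at $x$ to the one for $d=0$ at $-x$. We get $2\partial_xS\ge(\chi_1-\chi_0)S=2\kappa_*S$. By parity, $\partial_xS\ge\kappa_*|S|$.

Thus $S(\cdot,\mu)$ is odd and nondecreasing. Unless it vanishes identically, $S(x_0,\mu)>0$ for some $x_0>0$, and then $S(x,\mu)\ge S(x_0,\mu)e^{\kappa_*(x-x_0)}$ for $x\ge x_0$. Finally, $\partial_t\ell_d(z,t_d(\mu))=-\psi_d'(t_d(\mu))\,S(z-\mu,\mu)$, and $\psi_d'\ne0$. ∎

## 6 Conclusion

For an exponential pulse in Gaussian noise, we have determined the best worst-case accuracy of the invert-then-fit strategy of [1], up to a factor $1+o(1)$ in the exponent, for all windows of radius $o(\log n)$. No choice of local weights, local inverses or shift-invariant regularizer gives a polynomial rate in this range. Two changes restore the rate $n^{-1/2}$: polynomial inverses on logarithmic windows when the branch is known, and a hyperbolic cosine loss when slopes are bounded below. We leave open the exact exponent when $m$ is a small constant multiple of $\log n$, and the extension to the signal-dependent noise of experimental reads.
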